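# How Many Rounds of Targeted Messages Are Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message in a graph neural network (GNN) is *targeted* if it may depend on the state of its recipient. Grohe and Rosenbluth (LICS'24) showed that targeted messages add expressivity in the uniform setting, where one network must classify the vertices of graphs of all sizes. Their separating query no longer needs such messages once mean aggregation or a square root is available.

We prove that, in the uniform setting, every further layer of targeted messages adds expressivity. Our lower bounds hold for all networks with sum, mean and max aggregation whose message and combination functions are definable in an o-minimal structure. This covers the usual non-periodic activations, softmax attention, real weights and exact arithmetic. For every $t$, a ReLU GNN with $t+1$ targeted layers computes a query on labelled graphs that no such GNN with $t$ targeted layers computes, however many untargeted layers it has. If the first network may also multiply, there is such a query even against graph transformers with global attention of any fixed arity. The number of vertices on which a message depends is a second resource, and neither resource can replace the other.

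The main tool is a transfer theorem. It turns an o-minimal circuit that compares a set-multilinear polynomial with a threshold, on integer inputs only, into approximate algebraic computations of that polynomial with the same wiring.

## 1 Introduction

A graph neural network repeatedly updates the state of each vertex by aggregating messages from its neighbours. Grohe and Rosenbluth [11] compared *1-sided* messages, which are functions of the sender's state, with *2-sided* or *targeted* messages, which also see the recipient's state. Attention is the best-known instance of the second kind.

They proved that the two kinds are equally expressive for families of networks of polynomial size and bounded depth. For a single network the situation changes: with SUM aggregation and relu or logistic activations, targeted messages are needed to select the vertices that have a neighbour of larger degree. They also observed that adding MEAN aggregation, or a square root activation, removes this need. They asked whether some separation survives when SUM, MEAN and MAX are all available.

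Behind this lies a broader question. Are targeted messages a resource in their own right, or can they be traded for better activations, more untargeted layers, or a few layers of a stronger mechanism?

### Targeted Layers

To avoid depending on particular activations, we prove our lower bounds for *tame* networks. Their message and combination functions are arbitrary functions definable in a fixed o-minimal expansion of the real field. A single such structure contains all real constants, relu, the logistic function, tanh, GELU, exp, log, roots, division and step functions. Tame networks may mix SUM, MEAN and MAX, may use global readouts, and compute with exact reals. Their width and depth are arbitrary, but independent of the input graph.

A *$k$-sided* message depends on the recipient and on $k-1$ further vertices. In a *$k$-GNN* these are neighbours of the recipient. In a *$k$-GT* (graph transformer) they may lie anywhere in the graph. We write $\mathsf{GNN}(k,t)$ and $\mathsf{GT}(k,t)$ for the classes of unary queries computed by tame networks of these two types with at most $t$ targeted layers and *any number of untargeted layers*.

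At the other extreme, a GNN is *plain* if it only uses SUM aggregation over neighbours and relu networks with rational weights. Plain 2-GNNs are the SUM-networks of [11].

**Theorem 1.1.** *Let $t\ge0$.*

1. *Some query computed by a plain 2-GNN with $t+1$ targeted layers is not in $\mathsf{GNN}(k,t)$ for any $k$* (Section 4).
2. *For every $k\ge2$, some query computed by a 2-GNN with SUM aggregation, relu and squaring activations, and $t+1$ targeted layers is not in $\mathsf{GT}(k,t)$* (Section 6).
3. *For every $k\ge2$, some query computed by a plain 2-GNN with at most $(20k^2)^{2^t}$ targeted layers is not in $\mathsf{GT}(k,t)$* (Section 6).

The case $t=0$ of (1) answers the question of Grohe and Rosenbluth. Assertion (2) says that $t+1$ rounds of local pairwise messages cannot be simulated by $t$ rounds of global attention of arity $k$, whatever is done in the untargeted layers between them.

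### Sidedness

The opposite trade is impossible as well.

**Theorem 1.2.** *Let $k\ge2$.*

1. *Some query computed by a plain $(k+1)$-GNN with one targeted layer is not computed by any tame $k$-GNN* (Section 7.1).
2. *Some query computed by a $(k+1)$-GNN with semialgebraic functions and one targeted layer is not computed by any tame $k$-GT* (Section 7.2).

Together, the two theorems give the following.

**Corollary 1.3.** *For $k,k'\ge2$ and $t,t'\ge1$,*
$$\mathsf{GNN}(k,t)\subseteq\mathsf{GT}(k',t')\iff k\le k'\text{ and }t\le t'.$$
*The same equivalence holds with $\mathsf{GNN}$ on both sides and with $\mathsf{GT}$ on both sides.*

These are results about uniform expressivity. By [11], the queries in Theorem 1.1(1) and (3) are computed by polynomial-size bounded-depth families with no targeted layer at all. In particular, indistinguishability by the Weisfeiler-Leman algorithm cannot prove these separations.

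### Tame Geometry

We run networks on graphs made of a fixed number of classes of interchangeable vertices, and we let the class sizes vary. The output is then a tame function of the sizes. All we know about this function is on which side of $1/2$ it lies at integer points. The next example describes the three obstacles that we meet.

**Example 1.4.**

1. Suppose that two parts of a graph encode vectors $\mathbf a,\mathbf b\in\mathbb N^n$ and can exchange only a few real numbers. Counting bits gives no lower bound. Indeed, the single number $\sum_i a_i\sqrt{p_i}$, for distinct primes $p_i$, suffices to test whether $\mathbf a=\mathbf b$. We show that testing whether $a_i>b_i$ for some $i$ nevertheless takes $\Omega(n)$ numbers if they are computed by tame functions.

2. Global attention removes this bottleneck, so we turn to algebra. The proof in [11] approximates the states of a network by polynomials of a special form. This fails for general activations. We approximate the *decision boundary* instead. If a network decides whether $y<\mathfrak p(\mathbf x)$, then its boundary stays close to the graph of $\mathfrak p$, and tameness forces the derivatives to be close at most points. Taylor expansion then yields an algebraic computation of $\mathfrak p$.

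3. The depth of this computation is not bounded in terms of $t$, because untargeted layers are free. On our graphs, however, they only distribute a bounded number of values. We show that a rank argument still works modulo the ideal generated by the components of these values.

We end with a discussion of related work. Uniform inexpressibility results for particular aggregations, activations and forms of global communication appear in [11, 12, 18, 19]. Sälzer, Bergsträßer and Lin [20] give positive results on polynomial counting constraints. Lower bounds from bit communication complexity need bounded precision. They are known for GNNs [14], for single layers of ordinary and higher-order attention [5, 21], and for multi-layer decoder-only transformers [6]. Yang, Cadilhac and Chiang [25] prove a depth hierarchy for masked transformers of fixed precision. Our $k$-sided messages are a form of Janossy pooling, for which Murphy et al. [15] prove a strict arity hierarchy of the real functions given by one pooling stage.

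Several of our ingredients come from elsewhere. Communication with real numbers was studied by Abelson [1] for smooth messages and by Grigoriev [10] for polynomial messages, with correctness required on real inputs. The rank measure we use is due to Nisan and Wigderson [16]. The idea of applying it to blocks of unequal size with a badly approximable ratio of exponents is due to Limaye, Srinivasan and Tavenas [13], who proved a depth hierarchy for algebraic circuits. Our hard polynomials in Section 6 are variants of their word polynomials. Section 7.2 follows Strassen's method [23], in the form that uses square roots of primes (see [2]).

Sections 2 and 3 contain the definitions and translate networks into circuits. Section 4 treats local networks. Section 5 proves the transfer theorem, which we apply to targeted layers in Section 6 and to sidedness in Section 7. Four auxiliary lemmas are proved in the appendix.

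## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\operatorname{relu}(z)=\max\{z,0\}$.

### 2.1 Graphs and Queries

Graphs are finite, simple and undirected, and their vertices carry labels from a fixed finite set. We identify a label with the set of vertices carrying it. The neighbourhood of $u$ is $N(u)$, and $\deg_K(u)=|N(u)\cap K|$ for a label $K$. A *query* selects a set of vertices in each graph, invariantly under isomorphisms.

### 2.2 Tame Sets and Functions

An expansion of the ordered real field is *o-minimal* if each of its definable subsets of $\mathbb R$ is a finite union of points and intervals. We fix any such structure and call a set or function *tame* if it is definable in it, with real parameters. Semialgebraic functions are always tame. By [22, 24], the structure can be chosen to contain all functions listed in the introduction.

We use the following standard facts [8, Chapters 3, 4 and 7].

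- **(T1)** Whatever is first-order definable from tame sets is tame.
- **(T2)** For every tame $A\subseteq\mathbb R^{m+1}$ there is a $c$ such that each fibre $\{z\mid(\mathbf x,z)\in A\}$ is a union of at most $c$ points and intervals. Every tame function $\mathbb R\to\mathbb R$ is eventually monotone.
- **(T3)** Given $d$ and finitely many tame sets and functions on $\mathbb R^m$, there is a decomposition of $\mathbb R^m$ into finitely many tame *cells* such that each set is a union of cells and each function is $C^d$ on each cell. It lies above a decomposition of $\mathbb R^{m-1}$. The cells above a cell $C$ are the graphs of finitely many $C^d$ functions $\xi_1<\dots<\xi_\ell$ on $C$, called *sections*, and the bands into which these cut $C\times\mathbb R$.
- **(T4)** The image of a tame map $\mathbb R^m\to\mathbb R^{m+1}$ has empty interior.

In (T3), being $C^d$ on a cell means having a tame $C^d$ extension to an open neighbourhood of the cell. Cells that are not open have measure zero. Hence tame sets are measurable, their boundaries have measure zero, and a tame function is $C^d$ near almost every point.

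Choosing the uppermost band in each coordinate gives the *top cell* of a decomposition. It is open and contains integer points.

## 3 Graph Neural Networks

A network is a finite sequence of layers acting on states $f(u)\in\mathbb R^p$. The initial state of $u$ is the Boolean vector of its labels. A layer has finitely many *channels*, each of which delivers one real number to every vertex. The new state of $u$ is a tame *combination function* of $f(u)$ and these numbers.

A channel applies SUM, MEAN or MAX to a multiset of messages, with value $0$ on the empty multiset. The messages are computed by tame functions, in one of three ways.

- An *untargeted* channel uses the messages $\mathsf{msg}(f(v))$ for $v\in N(u)$, or for all vertices $v$. The second variant is a *readout*.
- A *local $k$-sided* channel, for $k\ge2$, uses the messages $\mathsf{msg}(f(u),f(v_2),\dots,f(v_k))$ for $(v_2,\dots,v_k)\in N(u)^{k-1}$.
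- A *global $k$-sided* channel does the same for all $(k-1)$-tuples of vertices.

In the last two cases, the function $\mathsf{msg}$ may depend on the *atomic type* of $(u,v_2,\dots,v_k)$, that is, on the equalities and edges among these vertices. A layer is *targeted* if it contains a channel of one of these two kinds. Each output coordinate of a softmax attention head is a quotient of two 2-sided SUM channels, so multi-head attention takes one targeted layer.

A *tame $k$-GT* is a network whose channels are untargeted or at most $k$-sided. It is a *tame $k$-GNN* if its only non-local channels are readouts. It is *plain* if, in addition, it uses only SUM, uses neither readouts nor atomic types, and computes all its functions by feedforward networks with rational weights and relu and identity activations.

As in [11], a network *computes* a query if, in every graph, its output is at least $3/4$ at selected vertices and at most $1/4$ at all others. Our lower bounds only use whether the output exceeds $1/2$. In the upper bounds, we test an integer $z$ for positivity by $\operatorname{relu}(z)-\operatorname{relu}(z-1)$.

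### 3.1 Templates and Circuits

A *template* describes graphs $G(\mathbf x,y)$ that depend on a tuple $\mathbf x$ of positive integers and one further positive integer $y$. It consists of a simple graph of *colours* and a finite set of *sites*.

Each site has a colour, one *main class* of vertices, and possibly some *pendant classes*. All vertices of a class have the same labels. Two main classes are completely joined if their colours are adjacent. Each pendant class is completely joined to the main class of its site. There are no other edges.

Each site is assigned at most one variable from $\mathbf x$, and different sites may have the same variable. The sizes of its classes are nonzero polynomials in this variable and $y$ with coefficients in $\mathbb N$. One site, the *root site*, has a colour of its own, no variable, and a main class consisting of one unlabelled vertex $r$.

We always consider a fixed network and a family of templates with boundedly many colours and boundedly many classes per site. The number $N$ of sites is unbounded. *Constants hidden by $O(\cdot)$ may depend on the network and the family, but not on the member of the family.*

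A *circuit* is a finite directed acyclic graph with real inputs $\mathbf x,y$ and two sorts of gates. A *function gate* applies a tame function to its arguments. An *aggregation gate* takes their sum or their maximum. The circuit *accepts* if its output gate exceeds $1/2$.

**Lemma 3.1.** *Let $\mathfrak N$ be a tame $k$-GT with at most $t$ targeted layers. For each template in a family there is a circuit that computes the output of $\mathfrak N$ at $r$ in $G(\mathbf x,y)$ whenever all inputs are integers $\ge k$. It has depth $O(1)$, its function gates have $O(1)$ arguments, and its gates are of four kinds.*

- *Each site has $O(1)$ function gates called **site gates**, each with a level in $\{0,\dots,t\}$. Their arguments are among $y$, the shared gates, the variable of the site, and its site gates and ports of no larger level. The output is a site gate of the root site.*
- *There are $O(N^k)$ function gates called **message gates**. Each has a level $h\in[t]$, a target site, and at most $k-1$ source sites. Its arguments are site gates of these sites of level less than $h$.*
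- *Each site has $O(1)$ aggregation gates called **ports**, each with a level $h\in[t]$. Their arguments are message gates of level $h$ with this site as target.*
- *There are $O(1)$ aggregation gates called **shared gates**. Their arguments are site gates.*

*If $\mathfrak N$ is a GNN, then each source of a message gate equals its target or has an adjacent colour.*

The level of a gate counts the targeted layers executed so far. Untargeted layers connect different sites only through the shared gates.

## 4 Local Separation

### 4.1 Comparing Vectors

A map $\tau(\mathbf a,\mathbf b,y)$ is *rectangular* if $\tau(\mathbf a,\mathbf b,y)=\tau(\mathbf a',\mathbf b',y)$ implies that $\tau(\mathbf a',\mathbf b,y)$ has the same value. The transcript of a two-party protocol with public input $y$ has this property.

**Theorem 4.1.** *Let $\tau:\mathbb R^n\times\mathbb R^n\times\mathbb R\to\mathbb R^C$ be tame and rectangular, let $Z\subseteq\mathbb R^C$ be tame, and let $c\ge1$. Suppose that*
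$$\tau(\mathbf a,\mathbf b,y)\in Z\iff a_i>b_i\text{ for some }i\tag{4.A}$$
*for all integer inputs with $c\le a_i,b_i\le y/c$ for all $i$. Then $n\le4C+5$.*

For the proof we pass to a sufficiently saturated and strongly homogeneous elementary extension of our structure, with all reals named by constants. Tame sets and functions extend to it and keep their first-order properties. For a finite tuple $\mathbf e$, let $\langle\mathbf e\rangle=\{f(\mathbf e)\mid f\text{ tame}\}$.

An element is *infinite* if it exceeds all reals. For infinite $u,v$, write $u\ll v$ if $f(u)<v$ for every tame $f:\mathbb R\to\mathbb R$. By (T2) it suffices to consider increasing $f$. It follows that incomparability under $\ll$ is an equivalence relation with convex classes. We call these classes *magnitudes*; the notion comes from the theory of $T$-convexity [9].

**Lemma 4.2.** *Let $\mathbf e$ be a tuple of length $m$.*

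1. *If the extension of a tame set contains a tuple of infinite elements of pairwise distinct magnitudes, then the set contains an integer point.*
2. *The set $\langle\mathbf e\rangle$ meets at most $m$ magnitudes.*
3. *If $u<v$ and $[u,v]\cap\langle\mathbf e\rangle=\emptyset$, then some automorphism fixing $\mathbf e$ maps $u$ to $v$.*
4. *A magnitude disjoint from $\langle\mathbf e\rangle$ has an infinite orbit under the automorphisms fixing $\mathbf e$.*

We also need Neumann's separation lemma [4]: if a group acts on a set with all orbits infinite, then any finite subset can be moved off any other finite subset.

*Proof of Theorem 4.1.* The inputs that satisfy the size conditions but violate (4.A) form a tame set without integer points. By Lemma 4.2(1), equivalence (4.A) therefore holds whenever all inputs are infinite, their magnitudes are distinct, and $y$ is the largest.

Suppose that $n>4C+5$, and choose infinite elements
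$$a_1\ll b_1\ll a_2\ll b_2\ll\dots\ll a_n\ll b_n\ll y.$$
Then $\mathbf z:=\tau(\mathbf a,\mathbf b,y)\notin Z$.

Start with $\mathbf e=(\mathbf z,y)$. As long as appending some $a_j$ to $\mathbf e$ increases the number of magnitudes met by $\langle\mathbf e\rangle$ by at least two, append it. After $s$ steps we have $2s\le C+1+s$ by Lemma 4.2(2). So the process stops with a tuple $\mathbf e$ for which $\langle\mathbf e\rangle$ meets at most $2C+2$ magnitudes.

Consider the $n-1$ closed ranges of magnitudes from that of $a_i$ to that of $a_{i+1}$. Each magnitude lies in at most two of them. Hence for some $i$, no magnitude in the $i$th range meets $\langle\mathbf e\rangle$. By Lemma 4.2(3), there is an automorphism $\sigma$ fixing $\mathbf e$ with $\sigma(a_i)=a_{i+1}$.

It remains to separate the magnitudes of $\sigma(\mathbf a)$ from those of $\mathbf b$. Let $\mathbf e'=(\mathbf e,a_{i+1})$. Since the process has stopped, the only magnitude met by $\langle\mathbf e'\rangle$ and not by $\langle\mathbf e\rangle$ is that of $a_{i+1}$. Moreover, $\sigma$ fixes every magnitude that meets $\langle\mathbf e\rangle$. Thus, if the magnitude of $\sigma(a_j)$ meets $\langle\mathbf e'\rangle$, it is that of $a_{i+1}$ or that of $a_j$. In this case it does not occur in $\mathbf b$, and it is fixed by all automorphisms fixing $\mathbf e'$. By Lemma 4.2(4) and Neumann's lemma, some automorphism $\rho$ fixing $\mathbf e'$ moves all the other magnitudes of $\sigma(\mathbf a)$ off those of $\mathbf b$.

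Let $\mathbf a'=\rho\sigma(\mathbf a)$ and $\mathbf b'=\rho\sigma(\mathbf b)$. As $\rho\sigma$ fixes $\mathbf z$ and $y$, we have $\tau(\mathbf a',\mathbf b',y)=\mathbf z$. Rectangularity gives $\tau(\mathbf a',\mathbf b,y)=\mathbf z\notin Z$. But the entries of $(\mathbf a',\mathbf b,y)$ have distinct magnitudes, $y$ is the largest, and $a'_i=a_{i+1}>b_i$. This contradicts (4.A). ∎

### 4.2 Proof of Theorem 1.1(1)

We use labels $A,B,K$. Let $\alpha_0=\deg_A$ and
$$\alpha_{h+1}(u)=\sum_{v\in N(u)}\operatorname{relu}\big(\alpha_h(v)-|\deg_K(u)-\deg_K(v)|\big).$$
Define $\beta_h$ in the same way from $\beta_0=\deg_B$. Our query selects the vertices that have a neighbour $v$ with $\alpha_{t+1}(v)>\beta_{t+1}(v)$.

A plain 2-GNN computes the degrees in one untargeted layer, and $\alpha_{t+1},\beta_{t+1}$ in $t+1$ targeted layers. A last untargeted layer sums the integers $\operatorname{relu}(\alpha_{t+1}(v)-\beta_{t+1}(v))$ and tests the sum for positivity.

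For the lower bound, take colours $0,\dots,2t+2$ forming a path, and attach the root colour to $t+1$. For $i\in[n]$, colour $j$ has a site $(j,i)$. Its main class is one unlabelled vertex, and it has a pendant $K$-class of size $iy$. Site $(0,i)$ also has a pendant $A$-class of size $a_i$, and site $(2t+2,i)$ has a pendant $B$-class of size $b_i$.

Suppose that $a_i,b_i\le y/2^t$ for all $i$. We claim that for $h\le t+1$, the value of $\alpha_h$ at the main vertex of $(j,i)$ is $a_i$ times the number of walks of length $h$ from $0$ to $j$ in the path, and that $\alpha_h$ vanishes at all other vertices. Indeed, for $h\le t$ these values are at most $y$. All $K$-degrees are multiples of $y$, so in the next step only messages between vertices of equal $K$-degree survive. The same applies to $\beta_h$. At $(t+1,i)$ we obtain $\alpha_{t+1}=a_i$ and $\beta_{t+1}=b_i$. Hence $r$ is selected if and only if $a_i>b_i$ for some $i$.

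Now suppose that a tame $k$-GNN with at most $t$ targeted layers computes the query, and consider its circuit from Lemma 3.1. Give site $(j,i)$ the position $j$ and the root site the position $t+1$. Say that a gate *sees* $\mathbf a$ if some $a_i$ reaches it along a path without shared gates, and similarly for $\mathbf b$.

The positions of a source and its target differ by at most one. By induction, a site gate of level $h$ at position $j$ sees $\mathbf a$ only if $j\le h$, and sees $\mathbf b$ only if $j\ge2t+2-h$. Since $h\le t$, no site gate sees both.

Split the arguments of every shared gate into those that see $\mathbf a$ and those that do not. Let $\tau$ list the aggregates of the nonempty parts in topological order, followed by the output of the circuit. This is a tame map with $C=O(1)$ entries. Each entry is a function of $y$, the earlier entries, and only one of $\mathbf a,\mathbf b$. By induction over the entries, $\tau$ is rectangular. Theorem 4.1, with $c=\max\{k,2^t\}$, gives $n\le4C+5$. This is false for large $n$. ∎

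## 5 From Queries to Polynomials

### 5.1 The Transfer Theorem

From now on the variables $\mathbf x=(x_{j,i})$ are divided into $d\ge2$ *blocks*, indexed by $j\in[d]$. We work in the algebra
$$\mathcal A=\mathbb R[X_{j,i}]\big/\big(X_{j,i}X_{j,i'}\mid\text{all }j,i,i'\big).$$
It is the direct sum of the spaces $\mathcal A_S$ for $S\subseteq[d]$, where $\mathcal A_S$ is spanned by the monomials with exactly one variable from each block in $S$ and no other variables. The component of $f$ in $\mathcal A_S$ is denoted by $f_S$ and has *degree* $|S|$. The set $S$ and the component $f_S$ are *proper* if $\emptyset\ne S\ne[d]$. We call $f_{[d]}$ the *top component*.

We also regard the elements $\mathfrak p\in\mathcal A_{[d]}$ as real polynomials, namely the set-multilinear ones. A circuit *tests* $\mathfrak p$ if, for all integer tuples $\mathbf x$ with sufficiently large entries, it accepts $(\mathbf x,\lceil\mathfrak p(\mathbf x)\rceil-1)$ and rejects $(\mathbf x,\lceil\mathfrak p(\mathbf x)\rceil)$.

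A *formal evaluation* of a circuit assigns to each input and gate $g$ a *value* $J(g)\in\mathcal A$ without constant term, subject to the following rules.

- We have $J(x_{j,i})=X_{j,i}$, while $J(y)$ is arbitrary.
- The value of an aggregation gate is a linear combination of the values of its arguments.
- The value of a function gate is a polynomial in the values of its arguments.

An *outcome* of the circuit is an element
$$\Big(\sum_g\eta_g\big(\text{values of the arguments of }g\big)\Big)_{[d]},\tag{5.A}$$
where the values come from a formal evaluation, $g$ ranges over the function gates, and the $\eta_g$ are real polynomials without constant or linear terms.

The set of outcomes depends only on the wiring of the circuit. Note also that an element of $\mathcal A_{[d]}$ times any value is zero. So the top components of the values play no role in (5.A).

**Theorem 5.1 (Transfer Theorem).** *If a circuit tests $\mathfrak p\in\mathcal A_{[d]}$, then $\mathfrak p$ is a limit of outcomes of the circuit.*

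We need two estimates. The first is a simple form of Davenport's lattice point principle [7]. The second uses an argument familiar from o-minimal parametrisation [17].

**Lemma 5.2.** *If a tame set $D\subseteq\mathbb R^n$ contains no integer point of $[c,\infty)^n$ for some $c$, then $D\cap[0,\lambda]^n$ has volume at most $c'\lambda^{n-1}$, for a constant $c'$ and all $\lambda\ge1$.*

**Lemma 5.3.** *Let $f:\mathbb R^n\times\mathbb R\to[-1,1]$ be tame, $d\ge1$ and $0<\delta<1$. Call $\mathbf x$ **flat** for $\varepsilon$ if $f(\cdot,\varepsilon)$ is $C^d$ near $\mathbf x$ and all its partial derivatives of orders $1,\dots,d$ at $\mathbf x$ have absolute value at most $\delta$. There is a $c$ such that, for all $\varepsilon$ and all $\lambda\ge1$, the points of $[0,\lambda]^n$ that are not flat for $\varepsilon$ have volume at most $c\lambda^{n-1}$.*

*Proof of Theorem 5.1.* Let $n$ be the length of $\mathbf x$, and fix $0<\delta<1$. We construct an outcome whose coefficients differ from those of $\mathfrak p$ by at most $\delta$.

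The circuit may be discontinuous exactly where its answer changes. We therefore first unfold it into a finite decision tree with smooth tests. Each inner node branches on the sign of one test function. We process the gates in topological order.

- A sum is kept as it is.
- For a maximum, we test the differences of its arguments and then replace the gate by a largest argument.
- For a function gate with arguments $z_1,\dots,z_m$, we take a decomposition of $\mathbb R^m$ on whose cells its function is $C^d$. We locate $(z_1,\dots,z_m)$ one coordinate at a time. Knowing the cell of $(z_1,\dots,z_{i-1})$, we test $z_i-\xi(z_1,\dots,z_{i-1})$ for each section $\xi$ above that cell. We then replace the function by a $C^d$ extension from the cell found. The sections are also replaced by $C^d$ extensions.

At the end we test the output minus $1/2$. Thus each leaf determines the answer of the circuit. The test at an inner node $\nu$ is a tame $C^d$ function $H_\nu(\mathbf x,y)$, composed from the replacements made on the way to $\nu$. Its domain $U_\nu$, the set on which all these replacements are defined, is open and contains all inputs that reach $\nu$.

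For $\varepsilon\in\mathbb R$, let $V_{\nu,\varepsilon}$ be the set of all $\mathbf x$ for which some $y$ satisfies
$$|y-\mathfrak p(\mathbf x)|\le1,\qquad(\mathbf x,y)\in U_\nu,\qquad H_\nu(\mathbf x,y)=\varepsilon,\qquad\partial_yH_\nu(\mathbf x,y)\ne0.$$
Such $y$ are isolated, so by (T2) there are finitely many. Let $\theta_{\nu,\varepsilon}(\mathbf x)$ be the least one. Let $M$ be the number of nodes of the tree.

*Claim 1. For every sufficiently large $\lambda$ there are $\nu,\varepsilon$ such that $V_{\nu,\varepsilon}\cap[0,\lambda]^n$ has volume greater than $\lambda^n/(4M)$.*

*Proof.* Let $V$ be the set of all real $\mathbf x$ such that the circuit gives both answers on the segment $\{\mathbf x\}\times[\mathfrak p(\mathbf x)-1,\mathfrak p(\mathbf x)+1]$. It is tame and contains all integer points with large entries. By Lemma 5.2, it fills more than half of $[0,\lambda]^n$ when $\lambda$ is large.

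Let $\mathbf x\in V$, and let $\nu$ be the last node reached by the whole segment. This is an inner node. On the segment, $H_\nu$ is $C^d$ and its sign is not constant. Its image is therefore a nondegenerate interval containing $0$. By (T2), the zeros of $\partial_yH_\nu$ on the segment form finitely many points and intervals, so $H_\nu$ takes only finitely many values on them. Consequently, $\mathbf x\in V_{\nu,1/\ell}\cup V_{\nu,-1/\ell}$ for all sufficiently large integers $\ell$.

By Fatou's lemma, there is an $\ell$ such that the at most $2M$ sets $V_{\nu,\pm1/\ell}$ together fill more than half of $[0,\lambda]^n$. One of them is as required. ⌟

For each $\nu$, let $f_\nu(\mathbf x,\varepsilon)=\theta_{\nu,\varepsilon}(\mathbf x)-\mathfrak p(\mathbf x)$ if $\mathbf x\in V_{\nu,\varepsilon}$, and $f_\nu(\mathbf x,\varepsilon)=0$ otherwise. These finitely many functions are tame and bounded by $1$. The constant in Lemma 5.3 does not depend on $\varepsilon$, and the boundary of $V_{\nu,\varepsilon}$ has measure zero. So Claim 1, for large $\lambda$, yields $\nu$, $\varepsilon$ and an interior point $\mathbf x^0$ of $V_{\nu,\varepsilon}$ that is flat for $\varepsilon$ with respect to $f_\nu$. Write $H=H_\nu$ and $\theta=\theta_{\nu,\varepsilon}$.

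For every input and every gate $g$ replaced on the way to $\nu$, the function $\mathbf x\mapsto g(\mathbf x,\theta(\mathbf x))$ is $C^d$ near $\mathbf x^0$. Take its Taylor polynomial of order $d$ at $\mathbf x^0$ in the variables $X_{j,i}=x_{j,i}-x^0_{j,i}$, remove the constant term, and let $J(g)$ be its image in $\mathcal A$. Give all remaining gates the value $0$. By the chain rule, $J$ is a formal evaluation.

The coefficients of $J(y)_{[d]}$ are the derivatives $\partial^d\theta/\partial x_{1,i_1}\cdots\partial x_{d,i_d}$ at $\mathbf x^0$. The same derivatives of $\mathfrak p$ are the coefficients of $\mathfrak p$. By flatness, the two differ by at most $\delta$. The following claim thus completes the proof.

*Claim 2. $J(y)_{[d]}$ is an outcome.*

*Proof.* Since $H(\mathbf x,\theta(\mathbf x))=\varepsilon$ near $\mathbf x^0$, the element $J(H)$, defined in the same way, is zero. Split the Taylor polynomial of each replaced function gate into its linear part and its terms of higher order. Do the same for the test at $\nu$, which is either affine in earlier gates or a function of the arguments of one function gate. Substituting the linear parts repeatedly, from the test down to the inputs, gives
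$$0=\partial_yH\cdot J(y)+\sum_{j,i}\partial_{x_{j,i}}H\cdot X_{j,i}+\sum_g\eta_g\big(\text{values of the arguments of }g\big).$$
Here the derivatives are taken at $(\mathbf x^0,\theta(\mathbf x^0))$, and the $\eta_g$ have no constant or linear terms. The middle sum has top component zero because $d\ge2$. Now take top components and divide by $-\partial_yH\ne0$. ∎

### 5.2 Rank

A *weighting* is a sequence of integers $w_1,\dots,w_d$ with sum $0$ such that $w(S):=\sum_{j\in S}w_j\ne0$ for every proper $S$. Let $W=\frac12\sum_j|w_j|$. We give block $j$ exactly $q^{|w_j|}$ variables, where $q$ is an integer that will tend to infinity while the weighting stays fixed.

Arrange the coefficients of $f\in\mathcal A_S$ in a matrix. Its rows are indexed by the monomials on the blocks of $S$ with positive weight, and its columns by those on the blocks of $S$ with negative weight. Let $\operatorname{rk}f$ be its rank. Matrices of rank at most a given bound form a closed set. So by Theorem 5.1, a bound on the ranks of all outcomes of a circuit is also a bound on the rank of any polynomial it tests.

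**Lemma 5.4.** *Let $S_1,\dots,S_m\subseteq[d]$ be disjoint with union $S$. Let $f_i\in\mathcal A_{S_i}$ and $f\in\mathcal A$. Then*
$$\operatorname{rk}\,(f_1\cdots f_mf)_{[d]}\le q^{\,W-\frac12\left(|w(S)|+\sum_i|w(S_i)|\right)}.$$
*In particular, the top component of a multiple of a proper component has rank at most $q^{W-1}$.*

*Proof.* The matrix in question is the Kronecker product of the matrices of $f_1,\dots,f_m$ and $f_{[d]\setminus S}$. The shorter side of a matrix belonging to a set $T$ has length $q^e$ with $e=\frac12\big(\sum_{j\in T}|w_j|-|w(T)|\big)$. Multiply these bounds and use $w([d]\setminus S)=-w(S)$. ∎

## 6 Separation from Global Attention

### 6.1 Fibonacci Weights

Let $F_n$ be the Fibonacci numbers, with $F_0=0$ and $F_{-1}=F_1=1$. For $D\ge2$, put $a=F_D$ and $b=F_{D-1}$. In this section, $w$ has $b$ entries equal to $a$ and $a$ entries equal to $-b$. Thus $d=a+b=F_{D+1}$.

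**Lemma 6.1.** *For every proper $S$ we have $|w(S)|\ge b/(2|S|)$. In particular, $w$ is a weighting.*

*Proof.* Let $S$ have $i$ positive and $j$ negative entries, and let $e=w(S)=ia-jb$. Since $a,b$ are coprime and $(i,j)\ne(0,0),(b,a)$, we have $e\ne0$. This settles the case $|S|\ge b/2$. Otherwise we use the identity
$$b^2(j^2-ij-i^2)=i^2(a^2-ab-b^2)-e\big(i(a-b)+jb\big).$$
The integer $j^2-ij-i^2$ is nonzero because the golden ratio is irrational. Also $|a^2-ab-b^2|=1$ by Cassini's identity, and $0\le a-b\le b$. Hence $b^2\le b^2/4+|e|\,b\,|S|$, which implies the bound. ∎

**Lemma 6.2.** *Let $L\ge b$ and $\gamma=4k^2(L+1)/b$, and suppose that $d>\gamma^{2^t-1}$. Consider a tame $k$-GT with at most $t$ targeted layers and a family of templates with $O(q^L)$ sites. Then all outcomes of the circuits of Lemma 3.1 have rank $O(q^{W-1})$.*

*Proof.* Fix a formal evaluation. For a site $s$ and a level $h$, an *$(s,h)$-product* is a product of proper components of the values of $y$, the shared gates, the variable of $s$, and the ports of $s$ of level at most $h$. The empty product is allowed. By induction over the gates, the value of a site gate of $s$ of level at most $h$ is a linear combination of $(s,h)$-products, up to an element of $\mathcal A_{[d]}$.

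Call a nonzero $(s,t)$-product *heavy* if the sets $S_1,\dots,S_m$ of its factors satisfy $\sum_i|w(S_i)|\ge2L+2$. Let $I$ be the ideal generated by

- the proper components of the values of $y$ and of the shared gates, and
- the heavy products of all sites.

There are $O(1)$ generators of the first kind. A nonzero product has at most $d$ factors, with disjoint sets, so there are $O(q^L)$ generators of the second kind. By Lemma 5.4, every element of $I\cap\mathcal A_{[d]}$ has rank at most
$$O(1)\cdot q^{W-1}+O(q^L)\cdot q^{W-L-1}=O(q^{W-1}).$$
It remains to show that the outcomes of our evaluation lie in $I$. Let $\Delta_h=\gamma^{2^h-1}$, so that $\Delta_0=1$ and $\Delta_h=\gamma\Delta_{h-1}^2\ge k\Delta_{h-1}$.

*Claim 1. Every $(s,h)$-product of degree greater than $\Delta_h$ lies in $I$.*

*Proof.* We use induction on $h$. A product outside $I$ is nonzero, and all its factors come from the variable and the ports of $s$. For $h=0$ there are no ports, so its degree is at most $1$.

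Let $h\ge1$. Up to an element of $\mathcal A_{[d]}$, the value of a message gate of level at most $h$ is a linear combination of terms
$$\pi_1\cdots\pi_k,\qquad\text{where each }\pi_i\text{ is an }(s_i,h-1)\text{-product for some site }s_i.\tag{6.A}$$
The same is then true for ports of level at most $h$. If a term (6.A) has degree greater than $k\Delta_{h-1}$, one of its factors lies in $I$ by the induction hypothesis. Hence all proper components of such ports of degree greater than $k\Delta_{h-1}$ lie in $I$.

Now take an $(s,h)$-product outside $I$. Each of its factors has degree at most $k\Delta_{h-1}$, so its set $S_i$ satisfies $|w(S_i)|\ge b/(2k\Delta_{h-1})$ by Lemma 6.1. The product is not heavy, so it has fewer than $4k(L+1)\Delta_{h-1}/b$ factors. Its degree is therefore at most $\gamma\Delta_{h-1}^2=\Delta_h$. ⌟

In (5.A), the contribution of a site gate is a linear combination of $(s,t)$-products of degree $d>\Delta_t$. The contribution of a message gate is a linear combination of terms (6.A) with $h=t$ and of degree $d>k\Delta_{t-1}$. By Claim 1, all of these lie in $I$. ∎

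### 6.2 Counting Matches

Let $T$ be a rooted tree. We use a label $P_v$ for each node $v$, a label $K_e$ for each edge $e$, and a label $Y$. A *match* of $T$ in a graph is a map $\mu$ with $\mu(v)\in P_v$ for all nodes $v$ such that, for each edge $e=vv'$, the vertices $\mu(v),\mu(v')$ are adjacent and have the same $K_e$-degree. The query $\mathcal Q_T$ selects $u$ if more than $\deg_Y(u)$ matches send the root of $T$ into $N(u)$.

**Lemma 6.3.** *If $T$ has height $h$, then $\mathcal Q_T$ is computed by a 2-GNN with SUM aggregation, relu and squaring activations, and $h$ targeted layers.*

*Proof.* An untargeted layer computes all degrees. Let $c_v(u)$ count the matches of the subtree $T_v$ below $v$ that send $v$ to $u$. Then
$$c_v(u)=\mathbf 1_{P_v}(u)\prod_{v'\text{ child of }v}\ \sum_{u'\in N(u)}\operatorname{relu}\big(1-|\deg_{K_{vv'}}(u)-\deg_{K_{vv'}}(u')|\big)\,c_{v'}(u').$$
Products can be expressed by squares. So one targeted layer computes $c_v$ for all nodes $v$ of the same positive height. A final untargeted layer sums the counts for the root and compares the sum with $\deg_Y$. ∎

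Now place the $d$ blocks at distinct nodes of $T$. Let $w_v$ be the weight of the block at $v$, or $0$ if there is none, and let $w(T_v)$ be the total weight in $T_v$. The *load* of $v$ is
$$|w_v|+\sum_{v'\text{ child of }v}|w(T_{v'})|.$$
Suppose that all loads are at most $L$. We construct templates with $O(q^L)$ sites in which the number of matches is a polynomial of rank $q^W$.

Give block $j$ a supply of $|w_j|$ *ends* with the sign of $w_j$. Go through the tree from the leaves upwards. At each node, take its own ends and those passed up by its children, form as many pairs of opposite signs as possible, and pass the remaining $|w(T_v)|$ ends up. Call the pairs *wires*. We obtain a set $\Omega$ of $W$ wires.

Let $\Omega^j$ be the set of the $|w_j|$ wires with an end at block $j$. We index the variables of this block by $[q]^{\Omega^j}$. Each wire determines a path in $T$ between its two blocks. Let $\Omega_v$ be the set of wires whose path contains $v$. Each of these has an end that is handled at $v$, so $|\Omega_v|\le L$.

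The colour graph of the template is $T$, with the root colour attached to the root of $T$. The root site has a pendant $Y$-class of size $y$. For each node $v$ and each $\sigma\in[q]^{\Omega_v}$ there is a site of colour $v$ with the following classes.

- Its main class has label $P_v$. Its size is $x_{j,\sigma|\Omega^j}$ if $v$ carries block $j$, and $1$ otherwise.
- For each edge $e=vv'$, it has a pendant $K_e$-class of size $(y+1)\,\kappa_e(\sigma|\Omega_v\cap\Omega_{v'})$. Here $\kappa_e$ is a fixed injective map into the positive integers.

A match chooses one main vertex of every colour of $T$ such that the assignments $\sigma$ of adjacent colours agree on their common wires. As the path of each wire is connected, these assignments combine to a single element of $[q]^\Omega$. The number of matches is thus
$$\mathfrak p_T(\mathbf x)=\sum_{\sigma\in[q]^\Omega}\ \prod_{j=1}^d x_{j,\sigma|\Omega^j},$$
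and $\mathcal Q_T$ selects $r$ if and only if $y<\mathfrak p_T(\mathbf x)$.

Every wire has one positive and one negative end. So the matrix of $\mathfrak p_T$ is a permutation matrix of rank $q^W$. For large $q$, this exceeds the bound in Lemma 6.2. With Lemma 3.1 and Theorem 5.1 we obtain the following.

**Corollary 6.4.** *Suppose that all loads are at most $L$ and that $d>\big(4k^2(L+1)/b\big)^{2^t-1}$. Let $\mathcal Q$ be a query that, for all $q$ and $\mathbf x$, selects $r$ in $G(\mathbf x,\mathfrak p_T(\mathbf x)-1)$ but not in $G(\mathbf x,\mathfrak p_T(\mathbf x))$, provided $\mathfrak p_T(\mathbf x)\ge2$. Then $\mathcal Q\notin\mathsf{GT}(k,t)$.*

### 6.3 Proof of Theorem 1.1(2) and (3)

*Proof of (2).* By Lemma 6.3, we need a tree of height $t+1$ to which Corollary 6.4 applies. Let $\varphi$ be the golden ratio, so that $\varphi^{n-2}\le F_n\le\varphi^{n-1}$ for $n\ge1$. Choose an integer $R\ge3$ with $\varphi^R\ge4k^2\varphi^3$, and let
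$$n_h=(2^h-1)R,\qquad D=n_{t+1}.$$

Each node of our tree has an *index*. The root has height $t+1$ and index $D$. A node of height $h+1$ and index $n_h+m$ has $F_{m-1}$ children of index $n_h$ and $F_m$ children of index $n_h+1$, all of height $h$. Since $n_{h+1}=2n_h+R$, we always have $m\in\{n_h+R,\,n_h+R+1\}$. The blocks sit at the leaves, with weight $a$ at index $0$ and weight $-b$ at index $1$.

Every sequence $(z_n)$ obeying the Fibonacci recurrence satisfies $z_{n+m}=F_{m-1}z_n+F_mz_{n+1}$. By induction on the height, a node of index $n$ therefore has $F_{n-1}$ leaves of index $0$ and $F_n$ leaves of index $1$ below it, of total weight $(-1)^nF_{D-n}$. In particular, the leaves of the whole tree carry exactly the weighting of Section 6.1.

The load of an inner node is
$$F_{m-1}F_{D-n_h}+F_mF_{D-n_h-1}\le2\varphi^{m+D-n_h-3}\le2\varphi^{D+R-2}.$$
Leaves satisfy the same bound. So the maximum load $L$ satisfies $L+1\le\varphi^{D+R}$. Since $b\ge\varphi^{D-3}$, we get $4k^2(L+1)/b\le4k^2\varphi^{R+3}\le\varphi^{2R}$. Finally,
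$$(\varphi^{2R})^{2^t-1}=\varphi^{D-R}<\varphi^{D-1}\le d.$$
By Corollary 6.4, $\mathcal Q_T\notin\mathsf{GT}(k,t)$. ∎

*Proof of (3).* Let $d=F_{D+1}$ be the least Fibonacci number greater than $(20k^2)^{2^t-1}$. Then $d\le(20k^2)^{2^t}$. Let $T$ be the path $1,\dots,d$, rooted at $d$, with block $j$ at node $j$. Order the weights by taking $a$ next if the current partial sum is nonpositive, and $-b$ otherwise. All partial sums lie in $[-b,a]$, so all loads are at most $L=2a\le4b$. Thus $4k^2(L+1)/b\le20k^2$.

For the edge $e$ between $j$ and $j+1$, write $K_j=K_e$. Let $c'_1=\mathbf 1_{P_1}$ and
$$c'_{j+1}(u)=\sum_{u'\in N(u)}\operatorname{relu}\big(c'_j(u')-|\deg_{K_j}(u)-\deg_{K_j}(u')|\big).$$
Let $\mathcal Q$ select $u$ if $\sum_{u'\in N(u)}c'_d(u')>\deg_Y(u)$. A plain 2-GNN with $d-1$ targeted layers computes $\mathcal Q$.

Consider $G(\mathbf x,y)$ with $y+1\ge\mathfrak p_T(\mathbf x)$. We show by induction that $c'_j$ equals the count $c_j$ from Lemma 6.3. Every match of $T_j$ extends to a match of $T$, so $c_j\le y+1$. Moreover, $c_j$ vanishes outside $P_j$. All $K_j$-degrees are multiples of $y+1$, and they are nonzero exactly on $P_j\cup P_{j+1}$. There are no edges inside $P_j$. So the message from $u'\in P_j$ to $u$ is $c_j(u')$ if $u\in P_{j+1}$ has the same $K_j$-degree, and $0$ otherwise. This completes the induction.

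Hence $\mathcal Q$ agrees with $\mathcal Q_T$ at $r$ in these graphs, and Corollary 6.4 applies. ∎

## 7 The Sidedness Hierarchy

### 7.1 Local Messages

*Proof of Theorem 1.2(1).* We use labels $P_1,\dots,P_k,K,Y$. Our query selects $u$ if there are more than $\deg_Y(u)$ tuples $(v_1,\dots,v_k)$ of neighbours of $u$ with $v_j\in P_j$ for all $j$ and with equal $K$-degrees. After one untargeted layer, a plain $(k+1)$-GNN counts these tuples with the message
$$\operatorname{relu}\Big(\sum_j\mathbf 1_{P_j}(v_j)-(k-1)-\sum_j|\deg_K(v_j)-\deg_K(v_1)|\Big).$$

For the lower bound, let the colours $1,\dots,k$ be adjacent to the root colour only. The root site has a pendant $Y$-class of size $y$. Colour $j$ has one site for each $\sigma\in[q]^{k-1}$. This site has a pendant $K$-class of size $\kappa(\sigma)$, for a fixed injection $\kappa$ into the positive integers. Its main class has label $P_j$, and its size is $x_{j,\sigma_j}$ if $j<k$ and $x_{k,\sigma}$ if $j=k$. Then $r$ is selected if and only if
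$$y<\mathfrak p(\mathbf x):=\sum_{\sigma\in[q]^{k-1}}x_{k,\sigma}\prod_{j<k}x_{j,\sigma_j}.$$
For $d=k$ and the weighting $(-1,\dots,-1,k-1)$, we have $\operatorname{rk}\mathfrak p=q^{k-1}=q^W$.

Suppose that a tame $k$-GNN computes the query. Its circuit tests $\mathfrak p$. Fix a formal evaluation. Let $I$ be generated by the proper components of the values of $y$, the shared gates, and the site gates and ports of the root site. These are $O(1)$ generators, so all elements of $I\cap\mathcal A_{[d]}$ have rank $O(q^{W-1})$.

Let $s$ be any other site. A message gate with target $s$ has no sources except $s$ and the root site. By induction over the gates, the values of these message gates, and of all site gates and ports of $s$, are scalar multiples of the variable of $s$ modulo $I+\mathcal A_{[d]}$. A message gate whose target is the root site involves at most $k-1$ other sites.

Therefore each summand $\eta_g(\cdots)$ in (5.A) is congruent modulo $I$ to a polynomial in at most $k-1$ variables. Such a polynomial has top component zero. Since $I$ contains all components of its elements, every outcome lies in $I$ and has rank $O(q^{W-1})$. For large $q$ this contradicts Theorem 5.1. ∎

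### 7.2 Global Messages

*Proof of Theorem 1.2(2).* Let $d=k+1$, and use labels $P_1,\dots,P_d,K,Y$. Our query selects $u$ if
$$\sum_{v_d\in N(u)\cap P_d}\ \ \sum_{\substack{v_j\in N(v_d)\cap P_j\\ j\in[k]}}\sqrt{\deg_K(v_1)+\dots+\deg_K(v_d)}\ >\ \deg_Y(u).$$
An untargeted layer computes the degrees. One local $(k+1)$-sided layer computes the inner sum at $v_d$. An untargeted layer with a step function finishes the computation. All functions used are semialgebraic.

In our templates, colour $d$ is adjacent to the root colour and to $1,\dots,k$. The root site has a pendant $Y$-class of size $y$. For $j\in[d]$ and $i\in[n]$, there is a site of colour $j$ with a main $P_j$-class of size $x_{j,i}$ and a pendant $K$-class of constant size $\kappa_{j,i}$. Then $r$ is selected if and only if
$$y<\mathfrak p(\mathbf x):=\sum_{\mathbf i\in[n]^d}\sqrt{m_{\mathbf i}}\ \prod_{j=1}^dx_{j,i_j},\qquad\text{where }m_{\mathbf i}=\sum_{j=1}^d\kappa_{j,i_j}.$$

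To choose the $\kappa_{j,i}$, take distinct primes $p_{\mathbf i}>d$ for $\mathbf i\in[n]^d$. By the Chinese remainder theorem, there are positive integers $\kappa_{j,i}$ such that, for every $\mathbf i$ and modulo $p_{\mathbf i}^2$,
$$\kappa_{1,i_1}\equiv p_{\mathbf i},\qquad\kappa_{j,i_j}\equiv0\ \ (j>1),\qquad\kappa_{j,i}\equiv1\ \ (i\ne i_j).$$
Then $p_{\mathbf i}$ divides $m_{\mathbf i}$ exactly once and divides no other $m_{\mathbf i'}$. So the products $\prod_{\mathbf i\in E}m_{\mathbf i}$, for $E\subseteq[n]^d$, have distinct squarefree parts. Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [3]. Hence no nonzero multilinear polynomial with rational coefficients vanishes at the coefficient vector of $\mathfrak p$.

Now suppose that a tame $k$-GT computes the query, so that its circuit tests $\mathfrak p$. An outcome is specified by $p=O(n^k)$ real parameters:

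- the coefficients of the proper components of $J(y)$;
- one coefficient for each argument of each aggregation gate;
- for each function gate, the coefficients of two polynomials of degree at most $d$ in $O(1)$ variables.

The $n^d$ coefficients of the outcome are integer polynomials $\Phi_{\mathbf i}$ in these parameters. Their degrees are $O(1)$ because the circuit has depth $O(1)$.

The $2^{n^{k+1}}$ products $\prod_{\mathbf i\in E}\Phi_{\mathbf i}$ thus lie in a rational vector space of dimension $\big(O(n^d)\big)^p=2^{O(n^k\log n)}$. For large $n$ they are linearly dependent. So some nonzero multilinear polynomial with rational coefficients vanishes on all outcomes. By continuity and Theorem 5.1, it vanishes at $\mathfrak p$, a contradiction. ∎

## 8 Conclusions

For tame networks in the uniform setting, no fixed number of targeted layers is enough, and no fixed sidedness is enough. Neither resource replaces the other, even with unlimited untargeted layers and global attention. The proofs use only the wiring of a network and the tameness of its functions, so they need not be repeated for each new activation.

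Several questions are left open. Our sharp separations from graph transformers use multiplication or square roots in the upper bounds. Do Theorems 1.1(2) and 1.2(2) also hold with plain networks? The second question is related to the conjecture of Sanford, Hsu and Telgarsky [21] on detecting triples with multi-layer transformers, which our results do not settle.

Our queries compare large quantities exactly, and we give no bound on the size of the smallest graph on which a given network fails. It would be useful to have such bounds for specific activations, and to know whether the hierarchies persist when the compared quantities are promised to differ by a constant factor.

## References

[1] H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM* 27, 1980.

[2] W. Baur and K. Halupczok. On lower bounds for the complexity of polynomials and their multiples. *Comput. Complexity* 8, 1999.

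[3] A. S. Besicovitch. On the linear independence of fractional powers of integers. *J. London Math. Soc.* 15, 1940.

[4] B. J. Birch, R. G. Burns, S. Oates Macdonald and P. M. Neumann. On the orbit-sizes of permutation groups containing elements separating finite subsets. *Bull. Austral. Math. Soc.* 14, 1976.

[5] S. Chakrabarti, T. Pitassi and J. Alman. Poly-attention: a general scheme for higher-order self-attention. arXiv:2602.02422, 2026.

[6] L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

[7] H. Davenport. On a principle of Lipschitz. *J. London Math. Soc.* 26, 1951.

[8] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[9] L. van den Dries and A. H. Lewenberg. T-convexity and tame extensions. *J. Symbolic Logic* 60, 1995.

[10] D. Grigoriev. Probabilistic communication complexity over the reals. *Comput. Complexity* 17, 2008.

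[11] M. Grohe and E. Rosenbluth. Are targeted messages more effective? *LICS*, 2024.

[12] S. Khalife and J. Tonelli-Cueto. Is uniform expressivity too restrictive? Towards efficient expressivity of graph neural networks. arXiv:2410.01910, 2024.

[13] N. Limaye, S. Srinivasan and S. Tavenas. Superpolynomial lower bounds against low-depth algebraic circuits. *FOCS*, 2021.

[14] A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

[15] R. L. Murphy, B. Srinivasan, V. Rao and B. Ribeiro. Janossy pooling: learning deep permutation-invariant functions for variable-size inputs. *ICLR*, 2019.

[16] N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Comput. Complexity* 6, 1997.

[17] J. Pila and A. J. Wilkie. The rational points of a definable set. *Duke Math. J.* 133, 2006.

[18] E. Rosenbluth, J. Tönshoff and M. Grohe. Some might say all you need is sum. *IJCAI*, 2023.

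[19] E. Rosenbluth, J. Tönshoff, M. Ritzert, B. Kisin and M. Grohe. Distinguished in uniform: self-attention vs. virtual nodes. *ICLR*, 2024.

[20] M. Sälzer, P. Bergsträßer and A. W. Lin. The polynomial counting capabilities of message passing neural networks. arXiv:2605.10393, 2026.

[21] C. Sanford, D. Hsu and M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.

[22] P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 1999.

[23] V. Strassen. Polynomials with rational coefficients which are hard to compute. *SIAM J. Comput.* 3, 1974.

[24] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

[25] A. Yang, M. Cadilhac and D. Chiang. Knee-deep in C-RASP: a transformer depth hierarchy. arXiv:2506.16055, 2025.

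## A Details omitted from Section 3

*Proof of Lemma 3.1.* Any permutation of a class is an automorphism of $G(\mathbf x,y)$, so all vertices of a class have the same state after every layer. We compute the class sizes by site gates of level $0$. We represent each state by site gates whose level is the number of targeted layers executed so far. Initial states are constants, and combination functions are site gates. It remains to implement the channels.

For an untargeted channel, site gates compute, for each class, its message and the product of its message with its size. For each colour, three shared gates compute the sum of these products, the sum of the sizes, and the maximum of the messages over the main classes of that colour. Three more shared gates do the same over all classes, which provides the readouts.

The neighbourhood of a main vertex consists of the main classes of certain colours and the pendant classes of its own site. The neighbourhood of a pendant vertex is the main class of its site. In both cases the value of the channel is a tame function of $O(1)$ shared gates and site gates of that site.

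For a $j$-sided channel with $j\le k$, fix a class and a vertex $u$ in it. Group the tuples $(v_2,\dots,v_j)$ over which the channel ranges by the classes of their entries and by the equalities among $u,v_2,\dots,v_j$. There are $O(N^{k-1})$ groups. All tuples in a group have the same atomic type and produce the same message.

The cardinality of a group is a product of falling factorials, and hence a polynomial in the sizes of the classes involved. If all inputs are at least $k$, then so are all nonconstant class sizes. Whether a group is empty then does not depend on the input, and we discard the empty groups.

For each remaining group, three message gates compute its message, its cardinality, and their product. Three ports take the maximum of the messages, the sum of the cardinalities, and the sum of the products. From these, a site gate obtains MAX, SUM or MEAN. If no group remains, the channel has the constant value $0$. For a local channel, every $v_i$ belongs to the site of $u$ or to a site of an adjacent colour.

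Each layer adds $O(1)$ to the depth, $O(1)$ site gates and ports per site, $O(1)$ shared gates, and $O(N^k)$ message gates. ∎

## B Details omitted from Section 4

*Proof of Lemma 4.2.* Let $u_1\ll\dots\ll u_\ell$ be infinite. We prove two statements by simultaneous induction on $\ell$.

- (a) The tuple $\mathbf u$ lies in the top cell of every decomposition of $\mathbb R^\ell$, and each coordinate exceeds the sections below it by at least $1$.
- (b) Every element of $\langle\mathbf u\rangle$ is at most $f(u_\ell)$ for some tame $f$.

For (a), let $\xi$ be a section above the top cell of $\mathbb R^{\ell-1}$. If $\ell=1$, then $\xi$ is real. Otherwise $\xi(u_1,\dots,u_{\ell-1})+1$ is bounded by a tame function of $u_{\ell-1}$, by (b) for $\ell-1$. In both cases $\xi+1<u_\ell$.

For (b), let $F:\mathbb R^\ell\to\mathbb R$ be tame, and take a decomposition on whose cells $F$ is continuous. For real $s$, consider the points of $[0,s]^\ell$ that lie in the top cell with the margin described in (a). This set is compact, because the sections are continuous. Let $f(s)$ be the maximum of $F$ on it, or $0$ if it is empty. Then $f$ is tame, and $F(\mathbf u)\le f(u_\ell)$ by (a) and elementarity.

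By (a), a tame set whose extension contains $\mathbf u$ includes the top cell of some decomposition. It therefore has nonempty interior and contains an integer point. After permuting coordinates, this proves (1).

If $\langle\mathbf e\rangle$ met $m+1$ magnitudes, then a tuple $u_1\ll\dots\ll u_{m+1}$ would lie in the extension of the image of a tame map $\mathbb R^m\to\mathbb R^{m+1}$. This image would have nonempty interior, contrary to (T4). This proves (2).

For (3), every subset of the line definable from $\mathbf e$ is a finite union of points and intervals with endpoints in $\langle\mathbf e\rangle\cup\{\pm\infty\}$. So $u$ and $v$ have the same type over $\mathbf e$, and homogeneity gives the automorphism.

For (4), let $u$ lie in a magnitude disjoint from $\langle\mathbf e\rangle$. Then $u\ll z$ for every $z\in\langle\mathbf e\rangle$ with $z>u$. Consider the conditions $v>f(u)$ for all tame $f$, and $v<z$ for all such $z$. They are finitely satisfiable, so by saturation some $v$ satisfies them all. By (3), an automorphism $\sigma$ fixing $\mathbf e$ maps $u$ to $v$. Then $u\ll\sigma(u)\ll\sigma^2(u)\ll\cdots$. ∎

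## C Details omitted from Section 5

*Proof of Lemma 5.2.* The points of $[0,\lambda]^n$ outside $[c,\infty)^n$ have volume at most $n|c|\lambda^{n-1}$. Removing them, we may assume that $D$ has no integer point at all. We use induction on $n$.

Let $D'\subseteq\mathbb R^{n-1}$ be the set of points above which the fibre of $D$ contains an interval of length $2$. This set is tame and has no integer point. For $n=1$ it is therefore empty. For $n>1$, the induction hypothesis bounds the volume of the part of $D\cap[0,\lambda]^n$ above $D'$ by a constant times $\lambda^{n-2}\cdot\lambda$. By (T2), all other fibres have measure bounded by a constant. Fubini's theorem gives the claim. ∎

*Proof of Lemma 5.3.* For each $\varepsilon$, the points near which $f(\cdot,\varepsilon)$ is not $C^d$ have measure zero, and we disregard them.

Fix $i\in[n]$. On a line parallel to the $i$th axis, consider the points where $\partial_if(\cdot,\varepsilon)$ exists and exceeds $\delta$. By (T1) and (T2), they form at most $c_i$ points and intervals, where $c_i$ depends neither on the line nor on $\varepsilon$. By the mean value theorem, each interval has length at most $2/\delta$. The same holds for the points where the derivative is less than $-\delta$. By Fubini's theorem, the points of $[0,\lambda]^n$ at which some first derivative has absolute value greater than $\delta$ have volume at most a constant times $\lambda^{n-1}$. This proves the case $d=1$.

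For $d>1$, let $g_i=\partial_if$ where this derivative exists and lies in $[-1,1]$, and $g_i=0$ elsewhere. These functions are tame and bounded by $1$, so the induction hypothesis applies to them with $d-1$ in place of $d$. Suppose that $f(\cdot,\varepsilon)$ is $C^d$ near $\mathbf x$ and that its first derivatives at $\mathbf x$ have absolute value at most $\delta<1$. Then $g_i(\cdot,\varepsilon)=\partial_if(\cdot,\varepsilon)$ near $\mathbf x$. So $\mathbf x$ is flat for $f$ if it is flat for all the $g_i$. Adding the volumes of the exceptional sets completes the proof. ∎
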